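# Uncertainty Quantification for Neurosymbolic Programs without the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional conformal prediction replaces each machine learning call in a program by a prediction set and evaluates the program on these sets by abstract interpretation. Its guarantee rests on a union bound, so the sets grow with the number of calls until they are trivial. We show that this growth is unnecessary when the inputs to the calls are independent or weakly dependent, and we determine what replaces it. Call a predictor *$\eta$-sound* if, for every property of the label, it wrongly excludes the property at most $\eta$ times as often as it wrongly allows it. For $\eta\le1$, this condition passes from the components to the output of every program, including programs with unbounded loops, with no loss in $\eta$. It is also necessary: the worst-case miscoverage over Boolean programs is within a factor of 11 of $\min(\eta,1)$, for the least valid $\eta$. A stronger form of the condition gives coverage for real-valued outputs. We then give a distribution-free algorithm that calibrates a component once for programs of every length. Its set sizes are optimal up to a constant factor and an $O(1/n)$ term. For binary labels, we find the exact worst-case miscoverage of one-sided bounds, and a single predictor whose output sets are smallest for all programs at once.

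## 1 Introduction

A neurosymbolic program applies machine learning models to unstructured inputs and runs ordinary code on the predicted labels. Ramalingam, Park, and Bastani [19] gave such programs a notion of correctness. Each model is replaced by a conformal predictor, and abstract interpretation turns the resulting label sets into a set that contains the true output with probability at least $1-\epsilon$.

Their proof asks that every call be covered. A program with $T$ calls must therefore divide $\epsilon$ into $T$ parts, and the $j$th iteration of a loop receives $\epsilon/2^j$. With $n$ calibration examples and an even division, the sets become trivial once $T>\epsilon(n+1)$. Much of the budget appears to be wasted: their compositional semantics typically attains coverage of 0.99 or more when 0.9 is requested. Their remedy is to calibrate the whole program, which requires knowing it ahead of time.

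We ask whether a component can instead be calibrated once and then used in any program. There are three requirements:

- **Length-free correctness:** The guarantee should not depend on the number of calls, even when this number far exceeds $n$.
- **Unchanged semantics:** Components should still return sets, and any sound abstract interpreter should be usable.
- **Optimal size:** The sets should be as small as the first two requirements allow.

No positive bound on per-call miscoverage can meet these requirements, because a long enough run will contain an uncovered call. We therefore stop trying to cover all the labels. We compare how often a component is wrong with how often it is undecided. If it is undecided much more often, in a sense made precise below, then a program that is sensitive to its mistakes is far more likely to be undecided than wrong. Our contributions are:

- A soundness condition whose parameter composes by a maximum in place of a sum, with a converse showing that it is necessary (Section 4).
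- An extension to unbounded loops and weakly dependent inputs, with a proof that some restriction on dependence is needed (Section 5).
- A finite-sample calibration algorithm, a matching lower bound on set size, and an exactly optimal predictor for binary labels (Section 6).

The restriction on dependence is an assumption that [19] does not make. It holds for queries over independently sampled records, the setting modeled by their MNIST list programs. All proofs are in Appendix A.

## 2 Motivating Example

Consider a database of $T=10^4$ independently sampled images, each of which shows a person with probability $1/2$. A classifier reports one bit per image. It is wrong with probability $10^{-3}$, independently of the true label. We want coverage $0.9$.

**The union bound.** Each call may miss with probability at most $10^{-5}$. The predictor must then return $\{0,1\}$ on 99% of the images, and a program that counts the images with people returns an interval of expected width at least 9900. Independence alone does not help. The classifier's own answers have coverage $0.999$, yet they give the wrong parity for the count about half the time.

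**Our predictor.** Return $\{0,1\}$ on a random 2% of the images, and the classifier's answer on the rest. The true label vector now lies in the product of the sets with probability below $10^{-4}$. However, each label is wrongly excluded with probability $0.00049$ and wrongly included with probability $0.01049$. The ratio is less than $0.047$.

**The guarantee.** By Theorem 4.2, every Boolean program has coverage above $0.95$, and every real-valued program evaluated in the interval domain has coverage above $0.9$. This holds for every $T$. The interval for the count has expected width 200. Theorem 6.3 shows that the best possible abstention rate, for error $0.05$ on each side of the interval, is about 1.77%.

## 3 Background

**Abstract interpretation.** An abstract interpreter [8] runs a program on representations of sets of values. We use only its soundness: the result contains the output of every terminating run whose inputs lie in the given sets. The abstract domain and any widening are arbitrary.

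**Conformal prediction.** An *item* is a pair $(X,Y)\sim D$ consisting of an input and its true label. Labels lie in a finite set $\mathcal Y$ of size $K\ge2$. A *predictor* maps $X$, possibly using fresh randomness, to a nonempty set $S\subseteq\mathcal Y$. Conformal prediction [21] uses $n$ labeled items to ensure $\mathbb P[Y\notin S]\le\epsilon$. Our calibration guarantees are of the PAC type [18]: they hold with probability $1-\delta$ over these $n$ items, for every $D$.

## 4 Framework for Loop-Free Programs

### 4.1 Problem Formulation

A program accesses $T$ items only through their labels, so its ground truth semantics is a function $p:\mathcal Y^T\to\mathcal O$. We place no restriction on this function. It may be chosen after calibration, and it may depend on other inputs that are independent of the items. A label may be structured, such as a tuple of attributes of one image, and its parts may be arbitrarily correlated.

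The set $S_i$ for item $i$ is computed once and reused. Write $\mathbf Y=(Y_1,\dots,Y_T)$ and
$$p(\mathbf S)=\{p(z): z\in S_1\times\dots\times S_T\}.$$
An abstract interpreter returns a set $O$ with $p(\mathbf S)\subseteq O\subseteq\mathcal O$. Our goal is to bound $\mathbb P[p(\mathbf Y)\notin O]$ independently of $T$. The bound must depend on the type of the output, since covering the output of the identity program means covering all the labels.

### 4.2 Composition

For a set $B$ of labels, define the probabilities of a *miss* and a *false alarm* by
$$\mathrm{miss}(B)=\mathbb P[Y\in B,\ S\cap B=\emptyset],\qquad \mathrm{fa}(B)=\mathbb P[Y\notin B,\ S\cap B\ne\emptyset].$$
A relation $\prec$ is *asymmetric* if $y\prec z$ and $z\prec y$ never both hold.

**Definition 4.1.** The pair $(Y,S)$ is *$\eta$-sound* if $\mathrm{miss}(B)\le\eta\cdot\mathrm{fa}(B)$ for every $B$. It is *strongly $\eta$-sound* if, for every asymmetric relation $\prec$ on labels,
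$$\mathbb P[Y\prec z\text{ for all }z\in S]\le\eta\cdot\mathbb P[z\prec Y\text{ for some }z\in S].$$

Strong soundness implies soundness: let $y\prec z$ mean that $y\in B$ and $z\notin B$. When $K=2$, every asymmetric relation has this form, so the two notions coincide. Both are preserved when $S$ is enlarged. At $\eta=0$, both say that $Y\in S$ almost surely, which is the usual invariant of abstract interpretation.

**Theorem 4.2.** *Let $\eta\le1$, and let $(Y_1,S_1),\dots,(Y_T,S_T)$ be independent and $\eta$-sound. Then $(p(\mathbf Y),O)$ is $\eta$-sound for every program $p$. Moreover:*

1. *We have $\mathbb P[p(\mathbf Y)\notin O]\le\eta\,\mathbb E|O\setminus\{p(\mathbf Y)\}|$. In particular, a Boolean program has miscoverage at most $\eta$.*
2. *Suppose $p$ returns a subset of a finite set of records, and let $R$ be the union of the answers in $O$. Then $\mathbb E|p(\mathbf Y)\setminus R|\le\eta\,\mathbb E|R\setminus p(\mathbf Y)|$.*
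3. *Suppose the pairs are strongly $\eta$-sound and $p$ is real-valued. Then $p(\mathbf Y)$ is strictly below every element of $p(\mathbf S)$ with probability at most $\eta/(1+\eta)$, and likewise strictly above. If $O$ is an interval, its miscoverage is at most $2\eta/(1+\eta)$.*

The pairs need not be identically distributed. A program that uses several components therefore has the largest of their parameters. Part 2 covers queries that return lists: the expected number of missed records is at most $\eta$ times the expected number of spurious ones.

The proof replaces the true labels by their sets one item at a time. Many of these steps can introduce errors, but they are offset by the steps that add uncertainty.

Part 3 does need more than soundness. Let $Y$ be uniform on $\{0,\dots,K-1\}$, and let $S=\{Y+1,\dots,Y+L\}$ modulo $K$, where $L<K$. Each miss of $B$ is followed by a gap of $B$ whose last $L$ points are false alarms, so this pair is $(1/L)$-sound. Yet $Y<\min S$ with probability $1-L/K$.

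### 4.3 Necessity

Fix a predictor and take the items to be i.i.d. Let $\eta^*$ be the least $\eta$ for which the predictor is $\eta$-sound, with $\eta^*=\infty$ if there is none. Define
$$\mathrm{err}_{\rm Bool}=\sup_{T,\ p\text{ Boolean}}\mathbb P[p(\mathbf Y)\notin p(\mathbf S)],\qquad
\mathrm{err}_{\rm num}=\sup_{T,\ p\text{ real-valued}}\mathbb P[p(\mathbf Y)<\min p(\mathbf S)].$$

**Theorem 4.3.** *If $\eta^*>1$, then $\mathrm{err}_{\rm Bool}=\mathrm{err}_{\rm num}=1$. If $\eta^*\le1$, then*
$$\frac{\eta^*}{11}\le\mathrm{err}_{\rm Bool}\le\eta^*\qquad\text{and}\qquad\mathrm{err}_{\rm num}\ge\frac{\eta^*}{1+\eta^*}.$$
*The last inequality is an equality when $K=2$.*

Thus a quantity defined by a single call determines, up to a universal constant, the worst case over Boolean programs of all lengths. This holds for each predictor and each distribution, whatever the number of labels.

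## 5 General Framework

### 5.1 Loops

A program now reads labels from an infinite sequence of items, at indices that it chooses adaptively, and may halt with an output. We assume it halts almost surely on the true labels. Let $p(\mathbf S)$ be the set of outputs of halting runs on sequences in $\prod_iS_i$.

We also relax independence. Call the sequence *conditionally (strongly) $\eta$-sound* if, for all $i\le T<\infty$, the law of $(Y_i,S_i)$ given the other pairs among the first $T$ is almost surely (strongly) $\eta$-sound.

**Theorem 5.1.** *Theorem 4.2 holds for these programs when its hypotheses are replaced by conditional $\eta$-soundness, and by conditional strong $\eta$-soundness in part 3.*

In particular, there is no error budget per iteration, and calibration examples need not be run through the program.

### 5.2 Dependent Items

Conditional soundness can be obtained from ordinary soundness by the following lemma.

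**Lemma 5.2.** *Suppose $D'$ has a density with respect to $D$ that takes values in $[a,\Gamma a]$ for some $a>0$. A predictor that is (strongly) $\eta$-sound under $D$ is (strongly) $\Gamma\eta$-sound under $D'$.*

For example, suppose the items form a Markov chain whose initial and transition densities with respect to $D$ lie in $[1/\gamma,\gamma]$. The density of one item given the others is proportional to a product of at most two such factors. Theorem 5.1 then applies with parameter $\gamma^4\eta$, provided this is at most 1. The loss does not depend on $T$, although the joint density can be exponentially large in $T$.

Under arbitrary dependence, no useful length-free guarantee is possible.

**Proposition 5.3.** *Suppose $\mathbb P[Y=y,\ y\notin S]>0$ for some label $y$. Over Boolean programs and joint distributions in which every item has law $D$, the supremum of $\mathbb P[p(\mathbf Y)\notin p(\mathbf S)]$ is at least $\mathbb P[y\notin S]$.*

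## 6 Calibration and Optimal Set Size

### 6.1 Problem Formulation

In this section items are i.i.d. We compare predictors that see $X$ through a fixed summary $C=c(X)$, such as the model's top label or its binned scores. Theorems 6.1 and 6.3 allow any summary, including $C=X$.

For $B\subseteq\mathcal Y$, let $\mathrm{amb}(B)$ be the probability that $S$ meets both $B$ and its complement. These numbers control the size of the component sets and the width of the output of every additive program. Indeed,
$$\mathbb E\big[|S|\cdot\mathbb 1(|S|>1)\big]=\sum_y\mathrm{amb}(\{y\}),$$
and for $p(z)=\sum_i\phi_i(z_i)$,
$$\mathbb E[\max p(\mathbf S)-\min p(\mathbf S)]=\sum_i\int\mathrm{amb}(\{y:\phi_i(y)>t\})\,dt .$$
With $q_B=\mathbb P[Y\in B\mid C]$, define
$$\psi_\epsilon(B)=\mathbb E\min\left\{1,\frac{\min(q_B,1-q_B)}{\epsilon}\right\}.$$
We show that $\psi_\epsilon(B)$ is the optimal order of $\mathrm{amb}(B)$, and that one predictor attains it for all $B$.

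### 6.2 Lower Bound

**Theorem 6.1.** *Let $0<\epsilon\le1/6$. Suppose a predictor based on $C$ satisfies $\mathbb P[p(\mathbf Y)\notin p(\mathbf S)]\le\epsilon$ for every Boolean program on at most $T$ items. Then, for every $B$,*
$$\mathrm{amb}(B)\ge\psi_\epsilon(B)/6-1/T.$$

This holds even for predictors designed with full knowledge of $D$. The proof shows that a predictor decides $B$ wrongly with probability at most $5\epsilon(\mathrm{amb}(B)+1/T)$. The second term corresponds to the union bound and the first to our approach.

### 6.3 Calibration Algorithm

Suppose $C$ takes $M$ values. Given $\epsilon,\delta\in(0,1)$, set $\tau=54\ln(2MK/\delta)$ and $L=\lceil4/\epsilon\rceil$.

1. Let $N_{cy}$ count the calibration items with summary $c$ and label $y$. Call $y$ *heavy* for $c$ if $N_{cy}\ge\tau$, and *light* otherwise.
2. For each $c$, form an urn that gives weight $N_{cy}$ to each heavy label $y$ and weight $K\tau$ to a symbol $\top$.
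3. On an input with summary $c$, draw $L$ times from its urn with replacement. Return $\mathcal Y$ if $\top$ is drawn, and otherwise return the set of labels drawn.

**Theorem 6.2.** *For every $D$, with probability at least $1-\delta$ over $n$ i.i.d. calibration items, this predictor is strongly $(\epsilon/2)$-sound and satisfies*
$$\mathrm{amb}(B)\le10\,\psi_\epsilon(B)+\frac{8MK\tau}{\epsilon n}\qquad\text{for all }B\subseteq\mathcal Y.$$

On this one event, Theorem 5.1 gives coverage $1-\epsilon$ for every Boolean program and for every real-valued program evaluated in the interval domain. Apart from the additive term, Theorem 6.1 shows that each $\mathrm{amb}(B)$ is within a factor of 60 of its value under any predictor based on $C$ with that guarantee.

A fixed sample cannot determine the joint distribution of $T\gg n$ items to small total variation error. The algorithm does not need to. By Lemma 5.2, it suffices to know the distribution of one item up to constant factors.

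### 6.4 Binary Labels

For $\mathcal Y=\{0,1\}$ and known $D$, we can remove all constants and compare the outputs of arbitrary programs. Let $q=\mathbb P[Y=1\mid C]$, and let $U$ be the quantile rank of $q$ with ties broken at random. Then $U$ is uniform on $[0,1]$, and $q$ is almost surely a nondecreasing function of $U$.

**Theorem 6.3.** *Let $0<\epsilon\le1/2$. There are thresholds $r_1\le r_0$ such that the predictor $S^*$ that includes $1$ when $U\ge r_1$ and includes $0$ when $U\le r_0$ has $\mathrm{err}_{\rm num}\le\epsilon$. Moreover, for every predictor $S$ based on $C$ with $\mathrm{err}_{\rm num}\le\epsilon$, every $T$, every $p:\mathcal Y^T\to\mathcal O$, and every $B\subseteq\mathcal O$,*
$$\mathbb P[p(\mathbf S^*)\cap B\ne\emptyset]\le\mathbb P[p(\mathbf S)\cap B\ne\emptyset].$$
*Hence $S^*$ minimizes $\mathbb E|p(\mathbf S)|$ for every program, and it minimizes $\mathbb E[\max p(\mathbf S)-\min p(\mathbf S)]$ for every real-valued program.*

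### 6.5 Certifying Existing Predictors

The constants in Theorem 6.2 are conservative. Soundness can also be tested exactly, for instance for the usual thresholded-score predictors. Fix candidates $S^{(0)}\equiv\mathcal Y,S^{(1)},\dots,S^{(J)}$ before seeing the calibration items. For a candidate, let $m_B$ and $u_B$ count its misses and false alarms of $B$ on those items. The candidate *passes* if, for every nonempty proper subset $B$,
$$\mathbb P\left[\mathrm{Bin}\left(m_B+u_B,\tfrac{\eta}{1+\eta}\right)\le m_B\right]\le\delta .$$
Test $S^{(1)},S^{(2)},\dots$ in order, and return the candidate preceding the first failure, or $S^{(J)}$ if none fails.

**Proposition 6.4.** *The returned predictor is $\eta$-sound with probability at least $1-\delta$. The same holds for strong soundness if the tests range over nonempty asymmetric relations.*

The number of tests is exponential in $K$, but $\delta$ is not divided among them.

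## 7 Related Work

**Neurosymbolic programs.** The semantics that we analyze is due to [19], and Barnaby et al. [3] use conformal evaluation in program synthesis. Bortolotti et al. [6] reconcile concept-level and task-level sets, and use e-values to cover the concept vector without a Bonferroni correction. Kotte [11] calibrates the maximum score across a fixed pipeline. Li [15] sharpens the union bound using audited pairwise overlaps of failures. These methods either cover all intermediate labels or calibrate a particular output. The program logic of Barthe et al. [4] likewise adds failure probabilities. To our knowledge, no earlier work gives length-free coverage for all programs from fixed per-call sets, or characterizes the predictors that achieve it.

**Batch prediction.** Gazin et al. [10] construct joint sets for the labels of an i.i.d. batch. Lee et al. [12] cover monotone functions of the sorted scores of a batch, which may be larger than the calibration set. These methods can be tighter than ours for a given target, but they are built for a specific batch and do not produce per-item sets for arbitrary programs.

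**Graph products.** The closest mathematical precedent is Tóth's answer [20] to a question of Alon and Lubetzky [1], which builds on work of Zhu [23]. Let $Y$ be a uniform vertex of a graph without isolated vertices, and let $S$ be its neighborhood. Then $\eta^*$ is the maximum of $|I|/|N(I)|$ over nonempty independent sets $I$, and the first claim of Theorem 4.2 recovers her bound for categorical powers. Part 3 can be viewed as a weighted form of her theorem, for the graph that joins $(y,S)$ to $(y',S')$ when $y\in S'$ and $y'\in S$. The threshold and lexicographic programs in the proof of Theorem 4.3 parallel results of Brown, Nowakowski, and Rall [7]. The Boolean program there is the dual of the tribes function [5].

**Statistical tools.** Gain–loss inequalities of the kind in Lemma A.1 underlie almost stochastic dominance [14, 16], which compares marginal distributions. Prediction sets have been built from samples before [22]. The two-threshold form in Theorem 6.3 is classical in classification with abstention [9, 13] and comes from the Neyman–Pearson argument [17]. What is new there is the constraint that determines the thresholds, and the optimality for all programs. Proposition 6.4 combines the standard intersection–union principle with fixed-sequence testing as in [2].

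## 8 Conclusion

For independent items, the ratio of misses to false alarms determines whether a set predictor is safe in all Boolean programs. Controlling this ratio, in its strong form, removes the union bound from compositional semantics at essentially optimal cost.

Several questions remain. For $K\ge3$, we have shown that strong soundness suffices for intervals and costs only a constant factor in size, but we have not determined $\mathrm{err}_{\rm num}$ for every predictor. The additive term in Theorem 6.2 grows with $K$, which limits its use for very large structured labels. Finally, our optimality results concern per-item predictors. Direct calibration of one known program can still give smaller sets.

## A Theoretical Guarantees

### A.1 Two Lemmas

**Lemma A.1.** *Let $0\le\eta\le1$. If events $H_0,\dots,H_T$ satisfy $\mathbb P[H_{i-1}\setminus H_i]\le\eta\,\mathbb P[H_i\setminus H_{i-1}]$ for all $i$, then $\mathbb P[H_0\setminus H_T]\le\eta\,\mathbb P[H_T\setminus H_0]$.*

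*Proof.* The function $\ell(x)=\max(x,\eta x)$ is a maximum of linear functions, so it is subadditive. Since $\eta\le1$, we have $\ell(1)=1$ and $\ell(-1)=-\eta$. For any events $A,A'$,
$$\mathbb E\,\ell(\mathbb 1_A-\mathbb 1_{A'})=\mathbb P[A\setminus A']-\eta\,\mathbb P[A'\setminus A].$$
Therefore $\mathbb E\,\ell(\mathbb 1_{H_0}-\mathbb 1_{H_T})\le\sum_i\mathbb E\,\ell(\mathbb 1_{H_{i-1}}-\mathbb 1_{H_i})\le0$. ∎

**Lemma A.2.** *If $x\in(0,1]$ and $k=\lfloor1/x\rfloor$, then $kx(1-x)^{k-1}\ge1/e$, where $0^0=1$.*

*Proof.* The function $t\mapsto kt(1-t)^{k-1}$ is nondecreasing on $[0,1/k]$, and $1/(k+1)<x\le1/k$. Its value at $x$ is thus at least $(k/(k+1))^k\ge1/e$. ∎

### A.2 Proof of Theorem 4.2

For $0\le i\le T$, define the product sets
$$P_i=\prod_{j\le i}S_j\times\prod_{j>i}\{Y_j\},\qquad Q_i=\prod_{j\le i}\{Y_j\}\times\prod_{j>i}S_j .$$
For $i\ge1$, let $P_i(y)$ and $Q_i(y)$ be these sets with the $i$th factor replaced by $\{y\}$. They are determined by the pairs $(Y_j,S_j)$ with $j\ne i$.

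**Soundness of the output.** Fix $B\subseteq\mathcal O$, and let $H_i$ be the event that $p(P_i)$ meets $B$. Condition on all pairs except the $i$th. This fixes the set $B_i=\{y:p(P_i(y))\cap B\ne\emptyset\}$, and
$$H_{i-1}=\{Y_i\in B_i\},\qquad H_i=\{S_i\cap B_i\ne\emptyset\}.$$
Soundness of $(Y_i,S_i)$ at $B_i$ gives the hypothesis of Lemma A.1 conditionally, and hence unconditionally. Since $H_0=\{p(\mathbf Y)\in B\}$ and $H_T=\{p(\mathbf S)\cap B\ne\emptyset\}$, the pair $(p(\mathbf Y),p(\mathbf S))$ is $\eta$-sound. Enlarging $p(\mathbf S)$ to $O$ can only remove misses and add false alarms.

**Parts 1 and 2.** For part 1, sum the soundness inequality over $B=\{v\}$, for $v$ in the range of $p$. For a Boolean program, $|O\setminus\{p(\mathbf Y)\}|\le1$. For part 2, take $B$ to be the set of answers that contain a given record, and sum over records.

**Part 3.** Now let $H_i=\{\min p(P_i)<\min p(Q_i)\}$. Condition on all pairs except the $i$th, and put $g(y)=\min p(P_i(y))$ and $h(y)=\min p(Q_i(y))$. Then
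$$H_{i-1}=\{g(Y_i)<h(z)\text{ for all }z\in S_i\},\qquad H_i=\{g(z)<h(Y_i)\text{ for some }z\in S_i\}.$$
Define $y\prec z$ to mean that $g(y)<h(z)$ and $h(y)\le g(z)$. This relation is asymmetric, because $z\prec y$ requires $h(z)\le g(y)$.

The event $H_{i-1}\setminus H_i$ says exactly that $Y_i\prec z$ for all $z\in S_i$. If $z\prec Y_i$ for some $z\in S_i$, then $g(z)<h(Y_i)$ and $h(z)\le g(Y_i)$, so $H_i\setminus H_{i-1}$ occurs. Strong soundness thus gives the hypothesis of Lemma A.1.

The events $H_0=\{p(\mathbf Y)<\min p(\mathbf S)\}$ and $H_T=\{\min p(\mathbf S)<p(\mathbf Y)\}$ are disjoint. Hence
$$\mathbb P[H_0]\le\eta\,\mathbb P[H_T]\le\eta(1-\mathbb P[H_0]),$$
which gives $\mathbb P[H_0]\le\eta/(1+\eta)$. This argument also allows $p$ to take the value $+\infty$. For the other side, apply it to $-p$. A value outside an interval containing $p(\mathbf S)$ lies below all of $p(\mathbf S)$ or above all of it. ∎

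### A.3 Proof of Theorem 4.3

The upper bounds, including the one for $K=2$, follow from Theorem 4.2. For the lower bounds, assume $\eta^*>0$. Choose $B$ such that $m=\mathrm{miss}(B)>0$ and $u=\mathrm{fa}(B)$ satisfy $m/u=\eta^*$, where $m/0=\infty$. Put
$$a_i=\mathbb 1(Y_i\in B),\qquad b_i=\mathbb 1(S_i\cap B\ne\emptyset).$$
Then $(a_i,b_i)$ equals $(1,0)$ with probability $m$ and $(0,1)$ with probability $u$. Let $d$ be the probability of $(0,0)$.

For a nondecreasing function $F$ on $\{0,1\}^T$, consider the program $p(z)=F(\mathbb 1_B(z_1),\dots,\mathbb 1_B(z_T))$. It has $p(\mathbf Y)=F(a)$ and $\max p(\mathbf S)=F(b)$. So $\mathbb P[F(a)>F(b)]$ is a lower bound on $\mathrm{err}_{\rm num}$, using $-p$. It is also a lower bound on $\mathrm{err}_{\rm Bool}$ when $F$ is Boolean.

**The case $\eta^*>1$.** Here $\mathbb Ea_i-\mathbb Eb_i=m-u>0$. Let $F$ test whether the average of its arguments exceeds $(\mathbb Ea_i+\mathbb Eb_i)/2$. By the law of large numbers, $\mathbb P[F(a)>F(b)]\to1$.

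**Real-valued programs, $\eta^*\le1$.** Let $F(x)=\sum_i2^{-i}x_i$. Then $F(a)>F(b)$ exactly when $a\ne b$ and the first index at which they differ has $a_i=1$. As $T\to\infty$, the probability of this tends to $m/(m+u)=\eta^*/(1+\eta^*)$.

**Boolean programs, $\eta^*\le1$.** Let $x=u/(d+u)$ and $w=\lfloor1/x\rfloor$, and consider the OR of a block of $w$ coordinates. It is false on $a$ with probability $\alpha=(d+u)^w>0$. It is true on $a$ and false on $b$ with some probability $\Delta\ge wmd^{w-1}$. By Lemma A.2,
$$\frac\Delta\alpha\ge\frac mu\cdot wx(1-x)^{w-1}\ge\frac{\eta^*}e .$$
With the remaining probability $1-\alpha-\Delta$, the OR is true on both $a$ and $b$.

Let $F$ be the AND of $N=\lfloor1/(\alpha+\Delta)\rfloor$ such ORs on disjoint blocks. If one OR is true only on $a$ and all the others are true on both, then $F(a)>F(b)$. By Lemma A.2 again,
$$\mathbb P[F(a)>F(b)]\ge N\Delta(1-\alpha-\Delta)^{N-1}\ge\frac{\Delta}{e(\alpha+\Delta)}\ge\frac{\eta^*}{e(e+\eta^*)}\ge\frac{\eta^*}{11}.$$
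∎

### A.4 Proofs for Section 5

**Theorem 5.1.** Appendix A.2 used independence only to apply soundness of one pair given the others. It therefore holds for finite $T$ under the conditional hypotheses.

Let $p_T(z_1,\dots,z_T)$ be the output of $p$ if it halts after reading only among the first $T$ labels, and a new symbol $\bot$ otherwise. A halting run reads finitely many labels, so $p$ has countably many possible outputs. Since each $S_i$ is nonempty, every finite choice of labels from the sets extends to an infinite one. Consequently, for $B\subseteq\mathcal O$,
$$\{p_T(\mathbf Y)\in B\}\uparrow\{p(\mathbf Y)\in B\},\qquad\{p_T(\mathbf S)\cap B\ne\emptyset\}\uparrow\{p(\mathbf S)\cap B\ne\emptyset\}.$$
Bounded convergence carries the soundness inequality from $p_T$ to $p$. Parts 1 and 2 follow as before.

For part 3, read $\bot$ as $+\infty$. If $p(\mathbf Y)$ is below every element of $p(\mathbf S)$, then $p_T(\mathbf Y)<\min p_T(\mathbf S)$ for all large $T$. Fatou's lemma gives the bound $\eta/(1+\eta)$. The same argument applies to $-p$. ∎

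**Lemma 5.2.** Each soundness inequality has the form $\mathbb P_D[A]\le\eta\,\mathbb P_D[A']$, for events that depend on the item and the predictor's randomness. Then
$$\mathbb P_{D'}[A]\le\Gamma a\,\mathbb P_D[A]\le\Gamma a\eta\,\mathbb P_D[A']\le\Gamma\eta\,\mathbb P_{D'}[A'].$$
∎

**Proposition 5.3.** Let $s(x)=\mathbb P[y\in S\mid X=x]$ and $A=\{s(X)<1\}$. Then $\mathbb P[A]\ge\mathbb P[y\notin S]$ and $\mathbb P[Y=y\mid A]>0$.

With probability $\mathbb P[A]$, draw $N$ items independently from $D$ conditioned on $A$. Otherwise, draw them from $D$ conditioned on the complement of $A$. Repeat each item $r$ times to form a block. Every item has law $D$. Let $p$ test whether some block has all its labels equal to $y$.

In the first case, $p(\mathbf Y)$ is true with probability $1-(1-\mathbb P[Y=y\mid A])^N$. Also, $p(\mathbf S)$ contains "true" with probability at most $N\,\mathbb E[s(X)^r\mid A]$. Let $r\to\infty$ and then $N\to\infty$. ∎

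### A.5 Proof of Theorem 6.1

Fix $B$. Call an item *ambiguous* if $S$ meets both $B$ and its complement. Call it *wrong* if $S$ lies on one side and $Y$ on the other. These events are disjoint. Let $\beta$ be the probability of being wrong, and put $x=\beta+\mathrm{amb}(B)$. We claim that
$$\beta\le5\epsilon\,(\mathrm{amb}(B)+1/T).\tag{1}$$
Assume $\beta>0$. Let $p$ be the parity of the number of labels in $B$ among $t\le T$ items. If one item is wrong and the others are neither wrong nor ambiguous, then $p(\mathbf Y)\notin p(\mathbf S)$. Thus $t\beta(1-x)^{t-1}\le\epsilon$.

If $\lfloor1/x\rfloor\le T$, take $t=\lfloor1/x\rfloor$. Lemma A.2 gives $\beta\le e\epsilon x$. Otherwise $x<1/T$, so $(1-x)^{T-1}\ge1/e$, and $t=T$ gives $\beta\le e\epsilon/T$. In both cases,
$$\beta\le e\epsilon(\beta+\mathrm{amb}(B)+1/T).$$
Since $e/(1-e/6)<5$, this proves (1).

Given $C$, the set $S$ is independent of $Y$. Write $A_C=\mathbb P[\text{ambiguous}\mid C]$. Then
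$$\mathbb P[\text{wrong}\mid C]\ge(1-A_C)\min(q_B,1-q_B),$$
and so
$$A_C+\frac{\mathbb P[\text{wrong}\mid C]}\epsilon\ge\min\left\{1,\frac{\min(q_B,1-q_B)}\epsilon\right\}.$$
Taking expectations and using (1) gives $\psi_\epsilon(B)\le6\,\mathrm{amb}(B)+5/T$. ∎

### A.6 Proof of Theorem 6.2

**Lemma A.3.** *If $Y^0,\dots,Y^L$ are i.i.d. and $S\supseteq\{Y^1,\dots,Y^L\}$, then $(Y^0,S)$ is strongly $(1/L)$-sound.*

*Proof.* Fix an asymmetric relation. Let $W_j$ be the event that $Y^j\prec Y^k$ for all $k\ne j$. These events are equally likely, and they are disjoint by asymmetry. If $Y^0\prec z$ for all $z\in S$, then $W_0$ occurs. Each of $W_1,\dots,W_L$ implies that $z\prec Y^0$ for some $z\in S$. ∎

**Concentration.** Let $\mu_{cy}=n\,\mathbb P[C=c,Y=y]$. If $\mu_{cy}\ge\tau/2$, the Chernoff bound gives
$$\mathbb P\big[|N_{cy}-\mu_{cy}|>\mu_{cy}/3\big]\le2e^{-\mu_{cy}/27}\le2e^{-\tau/54}.$$
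If $\mu_{cy}<\tau/2$, it gives $\mathbb P[N_{cy}\ge\tau]\le e^{-\tau/6}$. Hence, with probability at least $1-\delta$, for all $c$ and $y$,
$$\tfrac23\mu_{cy}\le N_{cy}\le\tfrac43\mu_{cy}\ \text{ if $y$ is heavy},\qquad\mu_{cy}\le\tfrac32\tau\ \text{ if $y$ is light}.\tag{2}$$
Fix calibration data satisfying (2), and fix $c$ with $\mathbb P[C=c]>0$. Let $Z$ be the total weight of its urn.

**Strong soundness.** Put $v_y=N_{cy}$ for heavy $y$, and $v_y=\frac23\mu_{cy}\le\tau$ for light $y$. Then $\frac23\mu_{cy}\le v_y\le\frac43\mu_{cy}$ for all $y$, and
$$Z\ge\sum_yv_y\ge\tfrac23n\,\mathbb P[C=c].\tag{3}$$
Choose $\theta\ge0$ so that $\nu(y)=(v_y+\theta\mu_{cy})/Z$ is a probability distribution. It has the same support as the law of $Y$ given $C=c$. On that support, the ratio of the two varies by a factor of at most $(\frac43+\theta)/(\frac23+\theta)\le2$.

For heavy $y$ we have $\nu(y)\ge N_{cy}/Z$. A draw from the urn can therefore be coupled with a draw from $\nu$ so that they agree unless the urn gives $\top$. Do this independently for the $L$ draws. Then $S$ contains $L$ independent samples from $\nu$, because $S=\mathcal Y$ whenever $\top$ appears.

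By Lemma A.3, $S$ is strongly $(1/L)$-sound for an independent label with law $\nu$. By Lemma 5.2, it is strongly $(2/L)$-sound for the true label given $C=c$. The inequalities are linear in the distribution, so we may average over $c$. Finally, $2/L\le\epsilon/2$.

**Size.** Ambiguity is unchanged when $B$ is replaced by its complement, so assume $q_B\le1/2$ at $c$. By (2) and (3), one draw is a label in $B$ with probability at most $2q_B$. It is $\top$ with probability at most $3K\tau/(2n\,\mathbb P[C=c])$. The set $S$ meets $B$ only if some draw has one of these outcomes. Thus
$$\mathbb P[\text{ambiguous}\mid C=c]\le\min(1,2Lq_B)+\frac{3LK\tau}{2n\,\mathbb P[C=c]}.$$
Average over $c$ and use $L\le5/\epsilon$. ∎

### A.7 Proof of Theorem 6.3

Put $\eta=\epsilon/(1-\epsilon)\in(0,1]$. By Theorem 4.3, a predictor has $\mathrm{err}_{\rm num}\le\epsilon$ if and only if it is $\eta$-sound.

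**One item.** Let $s=\mathbb P[1\in S\mid C]$. Soundness at $\{1\}$ says that $\mathbb E[q(1-s)]\le\eta\,\mathbb E[(1-q)s]$. Equivalently,
$$\mathbb E[sW]\ge\mathbb Eq,\qquad\text{where }W=q+\eta(1-q).\tag{4}$$
Here $W\ge q$, and $W=w(U)$ almost surely for a nondecreasing function $w:[0,1]\to[\eta,1]$.

The function $r\mapsto\mathbb E[W\,\mathbb 1(U\ge r)]$ is continuous, and decreases from $\mathbb EW\ge\mathbb Eq$ to $0$. Choose $r_1$ at which it equals $\mathbb Eq$, and put $s^*=\mathbb 1(U\ge r_1)$. Including $1$ when $s^*=1$ satisfies (4) with equality.

For any $s$ satisfying (4), we have $(s^*-s)(W-w(r_1))\ge0$ almost surely. Hence
$$w(r_1)\,\mathbb E[s-s^*]\ge\mathbb E[(s-s^*)W]\ge0,$$
and so $\mathbb P[1\in S^*]\le\mathbb P[1\in S]$. Also, $W\le1$ gives $1-r_1=\mathbb Es^*\ge\mathbb Eq$.

The symmetric argument for the label $0$ gives $r_0\ge1-\mathbb Eq\ge r_1$. Thus $S^*$ is nonempty and $\eta$-sound. For every $\eta$-sound $S$ and every $A\subseteq\{0,1\}$,
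$$\mathbb P[S^*\cap A\ne\emptyset]\le\mathbb P[S\cap A\ne\emptyset].\tag{5}$$

**Programs.** Replace $S_i$ by $S_i^*$ for one index at a time. Given the sets of the other items, the output meets $B$ exactly when the $i$th set meets a fixed subset of $\{0,1\}$. By independence and (5), no replacement increases the probability of this event.

Summing over singletons $B$ gives the claim about cardinality. The claim about width follows from the identity, valid for finite nonempty $V\subset\mathbb R$,
$$\max V-\min V=\int\Big(\mathbb 1\big(V\cap(t,\infty)\ne\emptyset\big)+\mathbb 1\big(V\cap(-\infty,t]\ne\emptyset\big)-1\Big)\,dt .$$
∎

### A.8 Proof of Proposition 6.4

If every candidate is $\eta$-sound, there is nothing to prove. Otherwise, let $j\ge1$ be the first index that is not, and fix $B$ with $\mathrm{miss}(B)>\eta\,\mathrm{fa}(B)$ for that candidate. This set is nonempty and proper, and neither $j$ nor $B$ depends on the data. An unsound predictor is returned only if candidate $j$ passes the test for $B$.

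Misses and false alarms are disjoint events. Given $m_B+u_B=k$, the count $m_B$ is therefore binomial with $k$ trials and success probability greater than $\eta/(1+\eta)$. It stochastically dominates $\mathrm{Bin}(k,\eta/(1+\eta))$, so the test passes with probability at most $\delta$.

The two events in the definition of strong soundness are disjoint by asymmetry, and the same argument applies to them. ∎
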